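# On the set of convergent parameters of the MSOR iterative method for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a fixed horizontal linear complementarity problem, consider the set of relaxation parameters for which the modulus-based successive over-relaxation (**MSOR**) method converges from every initial vector in exact arithmetic. We assume that $A,B$ are real $H_+$-matrices, that $\Omega=D_AD_B^{-1}$, and that the off-diagonal entries of $B\Omega$ are dominated in modulus by those of $A$. We prove that a set of positive numbers with supremum less than 2 arises in this way if and only if it is coanalytic and contains an interval $(0,a)$ with $a>1$. If $a>4/3$, the set already arises from an ordinary linear complementarity problem with a strictly diagonally dominant matrix. In particular, on a whole interval the method may converge for exactly the rational parameters, and the set of convergent parameters need not be a Borel set.

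**Keywords:** Horizontal linear complementarity problems; Modulus-based successive over-relaxation method; Iterative parameters; Global convergence; Coanalytic sets.

**AMS subject classifications (2020):** 65F10, 90C33, 03E15

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0.\tag{1}$$

The case $B=I$ is the linear complementarity problem (LCP).

Modulus-based matrix splitting methods were introduced for the LCP by Bai [1], and the parameters of their relaxed versions were studied in [2]. Mezzadri and Galligani [3] extended the methods to (1), and Zheng and Vong [4] weakened the convergence conditions. From these conditions Wang [5] derived explicit parameter ranges, and observed that they are not necessary.

One of the ranges in [5], that of Theorem 3.2(3), consists of two disjoint intervals. It cannot hold as printed (Example 4.1), but it raises a question. *Can the convergent parameters of a fixed problem form a disconnected set, and which sets can they form?*

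For linear SOR, convergence means that a spectral radius is less than one. The convergent parameters therefore form a finite union of open intervals, and for $p$-cyclic matrices precise domains are known [6]. For MSOR, the results in [1–5] are sufficient conditions, and we know of no description of the possible sets. We give a complete description of those with supremum less than 2. Apart from the known interval of convergence, the only restriction is the one imposed by the words "for every initial vector": the set is the complement of a projection of a Borel set.

The closest earlier results belong to stability theory. Stability regions of switched linear systems need not be semialgebraic [7], global stability of saturated linear systems is undecidable [8], and stability regions of piecewise linear maps can have very complicated boundaries [9]. These results do not classify parameter sets, and their maps are not subject to diagonal dominance or to the way the parameter enters MSOR. Our construction borrows four ideas:

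- counter machines [10] and their simulation by piecewise linear maps [8];
- the storage of infinitely much information in a real coefficient [11];
- the use of infinitely recurring states to express analytic conditions [12];
- the anti-integrable construction of orbits with prescribed itineraries [13].

Section 2 recalls the method and the known interval. Section 3 states and proves the classification. Section 4 gives examples, and Section 5 concludes.

## 2 The MSOR iterative method

Absolute values and inequalities are entrywise, and $t^+=\max(t,0)$. We write $A=D_A-L_A-U_A$ for the decomposition into diagonal, strictly lower and strictly upper parts. The spectral radius of $D_A^{-1}|L_A+U_A|$ is denoted by $\rho_A$. A matrix with positive diagonal is an $H_+$-matrix if $\rho_A<1$.

As in [5, Theorem 3.2(3)], we take $\Omega=D_AD_B^{-1}$. We call (1) *admissible* if $A,B$ are $H_+$-matrices and $|b_{ij}|\omega_{jj}\le|a_{ij}|$ for $i\ne j$.

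A subset of $\mathbb R$ is *analytic* if it is the projection of a Borel subset of some $\mathbb R\times\mathbb R^n$. Equivalently, it is the projection of a $G_\delta$ subset of $\mathbb R\times(\frac14,\frac34)$. Complements of analytic sets are *coanalytic*. Every Borel set is coanalytic, but not conversely [14, §14].

**Algorithm 2.1** (MSOR [3, 5]). *Let $M_A=D_A/\alpha_A-L_A$ and $N_A=M_A-A$, and define $M_B,N_B$ likewise. Given $x^{(0)}$, solve*

$$(M_A+M_B\Omega)x^{(k+1)}=(N_A+N_B\Omega)x^{(k)}+(B\Omega-A)|x^{(k)}|+q$$

*for $k=0,1,\dots$, and put $z^{(k)}=|x^{(k)}|+x^{(k)}$ and $w^{(k)}=\Omega(|x^{(k)}|-x^{(k)})$.*

The usual constant $\gamma$ only rescales $x$ and has been set to 1. Fixed points correspond to solutions of (1) [3].

Define matrices $G,W$ with zero diagonals by

$$D_A^{-1}A=I-G-W,\qquad D_A^{-1}B\Omega=I-G+W.$$

Let $G_L,G_U$ be the lower and upper parts of $G$. The iteration becomes

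$$x^{(k+1)}=(1-\alpha)x^{(k)}+\alpha\Big(G_Lx^{(k+1)}+G_Ux^{(k)}+W|x^{(k)}|+\tfrac12D_A^{-1}q\Big),\qquad \frac2\alpha=\frac1{\alpha_A}+\frac1{\alpha_B}.\tag{2}$$

Thus only the harmonic mean $\alpha$ of the two parameters matters. The following interval is known from [4, 5]. We include the short proof.

**Theorem 2.1.** *For an admissible problem, (2) has a unique fixed point $x^*$, independent of $\alpha$. The iterates converge to $x^*$ for every $x^{(0)}$ if $0<\alpha<2/(1+\rho_A)$.*

**Proof.** Admissibility gives $|G|+|W|=|G+W|$. Choose $s>\rho_A$ with $\theta=|1-\alpha|+\alpha s<1$, and a vector $v>0$ with $(|G|+|W|)v\le sv$. Induction on the row index shows that (2) contracts the norm $\max_i|x_i|/v_i$ by the factor $\theta$. The fixed-point equation does not contain $\alpha$. ∎

The *convergence set* of an admissible problem is

$$\mathcal C(A,B,q)=\{\alpha>0:\ x^{(k)}\to x^*\text{ for every }x^{(0)}\in\mathbb R^n\}.$$

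## 3 Main Results

**Theorem 3.1.** *Let $\mathcal C\subset(0,\infty)$ and $\sup\mathcal C<2$. Then $\mathcal C$ is the convergence set of an admissible problem if and only if it is coanalytic and contains $(0,a)$ for some $a>1$.*

Sufficiency follows from a more precise statement.

**Theorem 3.2.** *Let $1<a<b<2$ and $2/a-1<\bar\sigma<1$. There is $n=n(a,b,\bar\sigma)$ such that every coanalytic set $\mathcal C$ with $(0,a)\subset\mathcal C\subset(0,b)$ is the convergence set of*

1. *a problem of order $n$ with $D_A=D_B=I$, $|a_{ij}|=|b_{ij}|$ and $\sum_{j\ne i}|a_{ij}|\le\bar\sigma$ for all $i$;*
2. *if $\bar\sigma<\frac12$, also a problem of order $2n$ with $D_A=B=I$ and $\sum_{j\ne i}|a_{ij}|\le2\bar\sigma$ for all $i$.*

By Theorem 2.1, the lower bound $2/a-1$ in part 1 cannot be reduced. Arbitrary behaviour can thus begin as close as we please to the end of the known interval.

The problem we construct has two parts. The first performs a computation at an exponentially decaying scale. It can emit infinitely many pulses only if $\alpha\notin\mathcal C$. The second converges when it receives no pulses, but answers a sufficiently isolated pulse with an excursion of size one. Sections 3.1 and 3.2 prepare the computation, and the auxiliary notation in their proofs is local.

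### 3.1 A machine for an analytic set

A *machine* is a finite directed graph without self-loops, with one *accepting* vertex. Each edge carries a real vector. Each vertex carries finitely many *guards* $\gamma(y,\xi)\le0$, where $\gamma$ is affine in a register vector $y$ and a real parameter $\xi$.

Fix $\xi$. Start at any vertex with any $y$, follow an infinite path, and add to $y$ the vector of each edge used. This is a *run* if the guards hold at every visit. It is a *quasi-run* if their violation at the $i$-th step is $o(1/i)$. Either is *accepting* if it visits the accepting vertex infinitely often.

**Lemma 3.1.** *Let $\mathcal E$ be an analytic subset of a compact interval. There is a machine, whose graph and guards depend only on the interval, with the following properties.*

1. *If there is an accepting quasi-run for $\xi\in\mathbb R$, then $\xi\in\mathcal E$.*
2. *If $\xi\in\mathcal E$, there is an accepting run. Before each acceptance it passes a waiting cycle that has no guards and zero edge vectors.*

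**Proof.** After an affine change of $\xi$, the set $\mathcal E$ is the projection of $\mathcal G=\bigcap_i\mathcal U_i$, where the $\mathcal U_i$ are decreasing open subsets of $(\frac14,\frac34)^2$.

Take a Whitney decomposition of each $\mathcal U_i$ into closed squares $K$. Their slightly larger concentric copies $K^*$ lie in $\mathcal U_i$ and have finite overlap. Count the squares of different $\mathcal U_i$ separately. A point of $\mathcal G$ then lies in infinitely many $K$, and any other point lies in only finitely many $K^*$.

Give the squares distinct indices $n$, so large that the margin between $K$ and $K^*$ exceeds $4/n$. Let $u_n\in[\frac14,\frac34]^4$ list the left, right, bottom and top coordinates of the square halfway between $K$ and $K^*$. For unused $n$, put $u_n=(\frac34,\frac14,\frac34,\frac14)$. Define

$$c=\sum_{n\ge1}\frac{\lfloor(n+1)u_n\rfloor}{(n+1)!}\in\mathbb R^4.$$

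Since $\sum_{j>n}j/(j+1)!=1/(n+1)!$, the vector of fractional parts $\{n!\,c\}$ is within $1/n$ of $u_n$ in each coordinate.

The registers are $\eta$, which never changes, a round counter $t$, a counter $f$, a vector $x\in\mathbb R^4$, and auxiliary counters. One round has the following stages.

1. The starting vertex requires $f$, $x$ and the auxiliary counters to vanish.
2. Any number of times, either add $(1,c)$ to $(f,x)$ and 1 to an auxiliary copy of $f$, or subtract a coordinate vector from $x$.
3. Run a counter program on the auxiliary counters that exits if and only if the copy of $f$ is a factorial. Such a program exists because counter machines compute all recursive functions [10]. Its tests are guards "$=0$" and "$\ge1$".
4. Pass a vertex with the guards $f\ge t$, $x\in[0,1]^4$, $x_1\le\xi\le x_2$ and $x_3\le\eta\le x_4$.
5. Pass the waiting cycle and the accepting vertex, and add 1 to $t$.
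6. Add negatives of the vectors of stages 2 and 3 any number of times, and return to the start.

Self-loops are removed by subdivision.

Suppose $(\xi,\eta)\in\mathcal G$. In each round we can choose $f=n!\ge t$, where $n$ indexes a square containing $(\xi,\eta)$. This proves part 2.

Now consider an accepting quasi-run. The vector formed by $f$, $x-fc$ and the auxiliary counters has integer increments, and it tends to zero along the visits to the start. It is therefore integral, and late executions of stage 3 are exact.

At late visits to stage 4 we thus have $f=n!$ with $n\to\infty$, and $x=\{n!\,c\}$. At least $n!$ steps have been made by then, so the guards hold within $1/n$. Hence $n$ is a used index and $(\xi,\eta)$ lies in the corresponding $K^*$. This happens for infinitely many $n$, so $(\xi,\eta)\in\mathcal G$. ∎

### 3.2 Simulation by Euler steps

Consider vector fields that are finite sums

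$$\Psi(y)=\sum_iw_i\,\ell_i(y)^+,\tag{3}$$

with vectors $w_i$ and linear forms $\ell_i$. The *majorant* of (3) is the matrix $\sum_i|w_i||\ell_i|^T$.

**Lemma 3.2.** *Let a machine and numbers $h_0,\delta>0$ be given. There are a field (3), coordinates $y_0,y_*$, a group of coordinates $y_O$, an integer $L$ and a neighbourhood of $h_0$ with the following properties. The component $\Psi_0$ vanishes, and the majorant has spectral radius less than $\delta$. Moreover:*

1. *For $h$ in the neighbourhood and every run for $\xi=1/h$, the system*
$$y(k+1)=y(k)+h\Psi(y(k)),\qquad y_0(k)=1,\qquad y_O(k)=0\tag{4}$$
*has a solution with $y(k)=O(k)$. In it, $y_*(k)=h$ if the run is at the accepting vertex after $\lceil k/L\rceil$ steps, and $y_*(k)=0$ otherwise.*
2. *Let $h>0$ and $0<\theta<1$. Call a sequence small if it is $O(k^p\theta^k)$ for some $p$. If (4) holds up to small errors and $y_*$ is not small, then there is an accepting quasi-run for $\xi=1/h$.*

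*The dimension, the number of terms and the neighbourhood do not depend on the edge vectors.*

**Proof.** The coordinate $y_0=1$ supplies constants. We may therefore use any continuous piecewise linear function, with finitely many pieces, of an affine form.

Number the edges $1,\dots,d$. Choose such functions $\psi,\chi_1,\dots,\chi_d$ as follows. For $|t-j|\le\frac14$, let $\psi(t)=t-j$, $\chi_j(t)=1$, and $\chi_i(t)=0$ for $i\ne j$. For $t\ge d+1$, let them all vanish. Let $\mathcal T$ be the union of these $d+1$ intervals.

*A clock.* Let $\mathcal R$ be the plane rotation by $2\pi/L$, and let $o_j=\mathcal R^j(1,0)^T$. Let $\phi(o)$ equal $\mathcal R(o-o_0)$ near $o_0$ and vanish near $o_1,\dots,o_{L-1}$. To obtain $\phi$, expand $\mathcal R(o-o_0)$ in two independent linear forms of $o-o_0$ that are nonzero at the other $o_j$, and cut off each form.

Give $o\in\mathbb R^2$ the field $(\mathcal R-I)o/h_0+\delta_1\phi(o)$. For $h=h_0$, the $o_j$ form a periodic orbit of the Euler map, and the return map has derivative $(1+h_0\delta_1)I\neq I$. Hence an $L$-periodic orbit $o_j(h)$ persists, continuously in $h$, near $h_0$.

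*A generator of edges.* Give two coordinates $(g_1,g_2)$ the field

$$\delta_2\,(g_2,\psi(\vartheta)),\qquad \vartheta=g_1+K(1-o^{[1]}),$$

where $o^{[1]}$ is the first coordinate of $o$. Let $(j_n)_{n\in\mathbb Z}$ be any sequence of edge numbers, and put $\tau=h\delta_2$. Consider

$$t_{n+1}-2t_n+t_{n-1}=\tau^2\big(\psi_{n-1}+(L-1)\psi_n\big),\qquad t_n=j_n+\psi_n .$$

Solving for the term $(L-1)\psi_n$ gives a contraction of the ball $\sup_n|\psi_n|\le\frac14$, provided $L$ is large. This holds uniformly for $h\in[h_0/2,2h_0]$, so a solution exists.

Define $\pi_n$ by $t_{n+1}-t_n=\tau(L\pi_n+(L-1)\tau\psi_n)$. Then $\pi_{n+1}=\pi_n+\tau\psi_n$. These are the equations for $\vartheta(nL)=t_n$ and $g_2(nL)=\pi_n$, provided $\psi(\vartheta)$ vanishes at all other times.

At time $nL+j$ with $0<j<L$, the value of $\vartheta$ is $K(o_0^{[1]}(h)-o_j^{[1]}(h))$ plus a term bounded independently of $K$ and of the sequence. For large $K$ and $h$ near $h_0$, it is at least $d+1$, as required. Thus $\vartheta$ stays in $\mathcal T$, selects edge $j_n$ at time $nL$, and selects no edge at other times.

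*The registers.* Introduce a coordinate $s_v$ for each vertex $v$, a vector $Z$ representing $h$ times the registers, and a coordinate $e$. Let edge $j$ lead from $v_j$ to $v_j'$ and carry the vector $b_j$. The fields of $s$, $Z$ and $e$ are, respectively,

$$\sum_j\chi_j(\vartheta)(\mathbf e_{v_j'}-\mathbf e_{v_j}),\qquad \sum_j\chi_j(\vartheta)b_j,\qquad L\sum_j\chi_j(\vartheta)-1,$$

where $\mathbf e_v$ is a coordinate vector. Let $y_*$ be the coordinate $s_v$ of the accepting vertex.

For a guard $\gamma=\langle\gamma_1,y\rangle+\gamma_2\xi+\gamma_3$ at $v$, put $\hat\gamma=\langle\gamma_1,Z\rangle+\gamma_2+\gamma_3\sum_{v'}s_{v'}$. The group $y_O$ has one coordinate for each of the following fields:

$$\operatorname{dist}(\vartheta,\mathcal T),\quad(-e)^+,\quad(-s_v)^+,\quad s_v-(s_v-s_{v'})^+\ \ (v\ne v'),\quad \hat\gamma^+-(\hat\gamma-s_v)^+.\tag{5}$$

The fourth equals $\min(s_v,s_{v'})$. The last equals $\min(\hat\gamma^+,s_v)$ when $s_v\ge0$.

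The majorant is block triangular, and only the blocks of $o$ and $g$ on its diagonal are nonzero. Choose $\delta_2$ small, then $L$ large, then $\delta_1$ small, and finally $K$ large. This makes the spectral radius less than $\delta$.

For part 1, generate the edges of the run, starting with $s=h\mathbf e_v$ and $e=0$. All functions (5) vanish along the resulting orbit.

For part 2, all functions (5) are small. Up to small errors, each late step therefore selects either one edge or none. Tails of small series are small. Hence $(s,Z,e)$ differs by a small sequence from a sequence $(\hat s,\hat Z,\hat e)$ having exactly the corresponding increments. Since $(-e)^+\to0$, infinitely many edges are selected.

Suppose $v\to v'$ is selected at a late time $k$. The following statements hold up to small errors. Nonnegativity of $s_v(k+1)$ gives $s_v(k)\ge h$, so the other coordinates of $s(k)$ vanish. Then $s_{v'}(k+1)=h$, which forces $s_v(k+1)=0$. Thus $s(k)=h\mathbf e_v$ and $s(k+1)=h\mathbf e_{v'}$.

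It follows that the late selected edges form a path. By the last function in (5), this path with registers $\hat Z/h$ is a quasi-run. If it is not accepting, then $\hat s_*$ is eventually constant and tends to zero along the selection times. It is then eventually zero, and $y_*$ is small. ∎

### 3.3 Construction of the problem

Fix $2/a-1<\rho<\sigma<\bar\sigma$. Increasing $b$ if necessary, assume $2/b-1<\rho/2$. Put

$$a_0=\frac2{1+\rho}\in(1,a),\qquad \rho_1=\frac2b-1,\qquad \rho_2=\rho_1\sqrt{a_0-1},\qquad \varepsilon=\frac{\sigma-\rho}2,\qquad m=\alpha-1 .$$

For $\alpha>1$ and $s>0$, let $\lambda_s$ be the larger root of $(t-m)^2=\alpha^2s^2t$. It satisfies $\lambda_s=m+\alpha s\sqrt{\lambda_s}$, increases with $\alpha$ and $s$, and equals 1 at $\alpha=2/(1+s)$. The other root is $m^2/\lambda_s<m$. Define

$$\Lambda=\lambda_\rho,\qquad \mu=\lambda_{\rho_1},\qquad \nu=\lambda_{\rho_2},\qquad \lambda=m+\alpha\rho_2,\qquad h=\alpha/\lambda .$$

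For $a_0\le\alpha<b$ these satisfy

$$0<m<\nu<\lambda<\mu<1\le\Lambda<6.\tag{6}$$

The set $\mathcal F=[a,b)\setminus\mathcal C$ is analytic, and $1/h=1+\rho_2-1/\alpha$ is strictly increasing in $\alpha$. Take the machine of Lemma 3.1 for $\mathcal E=\{1/h(\alpha):\alpha\in\mathcal F\}$. Fix $\alpha_0\in[a,b]$, and take $\Psi$ from Lemma 3.2 with $h_0=h(\alpha_0)$ and $\delta=\sigma/2$.

We describe a recurrence in *odd* and *even* variables. The notation $X\Leftarrow I$ means

$$X(k+1)=mX(k)+\alpha I(k)\quad(X\text{ odd}),\qquad X(k+1)=-mX(k)+\alpha I(k)\quad(X\text{ even}).$$

We call $I$ the input of $X$. A prime in an input denotes the value at time $k+1$. The variables $D,E,V,\bar D,\bar E$ are even, and all others are odd. Put

$$[\![s,t]\!]=\tfrac12(|s+t|-|s-t|)=\operatorname{sign}(st)\min(|s|,|t|).$$

A *supply* with source $\Sigma$ consists of four variables and a function $r$:

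$$T\Leftarrow\sigma\Sigma,\quad E\Leftarrow\varepsilon\sigma|\Sigma|,\quad D\Leftarrow\varepsilon|T|,\quad C\Leftarrow[\![T,E]\!],\qquad r(\ell)=[\![\ell-C,D]\!]+[\![C,D]\!].\tag{7}$$

We use three properties of $r$:

- $|r(\ell)|\le2|D|$ always;
- $r(\ell)=\min(\ell^+,2D)$ if $C=D\ge0$;
- $r(\ell)=0$ if $C\ge D\ge0$ and $\ell\le C-D$.

**The first part.** It contains a supply $\bar T,\bar E,\bar D,\bar C,\bar r$ with source $M_1$, and two vectors $X,\tilde X$ indexed like $y$:

$$\begin{aligned}
&M_0\Leftarrow\rho_1M_1,\qquad M_1\Leftarrow\rho_1M_0',\\
&X\Leftarrow\rho_2[\![\tilde X,\bar D]\!]+\sum_iw_i\,\bar r(\ell_i(\tilde X)),\qquad \tilde X\Leftarrow\rho_2[\![X,\bar D]\!]+\sum_iw_i\,\bar r(\ell_i(X)),\\
&\bar Y_0\Leftarrow\tfrac\sigma2\bar J,\qquad \bar Y_1\Leftarrow\sigma\bar Y_0',\qquad \bar J=\bar r(\bar Y_1)+\sum_{\ell\in\mathcal L}\bar r(\ell),\\
&U\Leftarrow\bar r(c_0X_*-\bar Y_1).
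\end{aligned}\tag{8}$$

Here $c_0=\rho_2/(\rho_2+2\sum_i\|w_i\|_\infty)$. The list $\mathcal L$ consists of the forms

$$\pm(X_j-\tilde X_j),\qquad \pm X_j-\bar C,\qquad \ell_i(X)-\bar C,\qquad \pm X_j\ (j\in O),\qquad \rho_2X_*-X_0 .$$

**The second part.** It contains a supply $T,E,D,C,r$ with source $S_N$, and

$$\begin{aligned}
&S_0\Leftarrow\tfrac\rho2\big(S_1+[\![S_1,D-V]\!]\big),\qquad S_1\Leftarrow\rho S_0',\qquad S_i\Leftarrow\sigma S_{i-1}'\ \ (2\le i\le N),\\
&\Theta_0\Leftarrow\rho_2(\Theta_1+S_1),\qquad \Theta_1\Leftarrow\rho_2\Theta_0',\\
&Y_0\Leftarrow\kappa J,\qquad Y_i\Leftarrow\sigma Y_{i-1}'\ \ (1\le i\le N),\qquad V\Leftarrow\varepsilon(|Y_N|+|\Theta_1|),\\
&J=r(Y_N)+r(\beta S_1-S_2)+r(\Theta_1-S_1)+S_1-[\![S_1,1]\!].
\end{aligned}\tag{9}$$

The constant $\beta$ is chosen with $1<\beta\rho/\sigma<\sqrt{\Lambda(a)}$.

To choose $\kappa$ and $N$, define the *majorant* of the recurrence as follows. Expand each input into linear terms and absolute values of affine forms. Then replace every coefficient by its modulus, and drop constants, primes and absolute value signs.

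In the second part, give $D,V,C$ the weights $\varepsilon/\sigma$, $2\varepsilon/\sigma$, $2/\sigma$, and all other variables weight 1. Each weighted row sum of the majorant is then at most $\sigma$ times the weight of its variable, provided $\kappa\in(0,\rho^2]$ is small enough. This choice does not depend on $N$. Fix $\kappa$, and then $N\ge2$ with

$$\varepsilon\kappa(\sigma/\rho)^N\ge108.\tag{10}$$

**The coupling.** Let $\mathbf x=(S_0,\dots,S_N,\Theta_0,\Theta_1,T,E,D,V)$, and let $\mathcal K$ be the open convex cone

$$\mathbf x>0,\qquad E<T,\qquad S_1+V<D,\qquad \beta S_1<S_2,\qquad \Theta_1<S_1 .$$

For $\mathbf x\in\mathcal K$ and $Y_N=0$, the update of $\mathbf x$ is a linear map $\mathcal A_\alpha$. Its eigenvalues are $\Lambda$, $m^2/\Lambda$, $\nu$, $m^2/\nu$ and $\pm m$. For $\alpha\in[a,b]$, the eigenvalue $\Lambda>1$ is simple and strictly dominant. Its eigenvector $\mathbf v_\alpha$ with $S_1=1$ is positive and satisfies $E<T$ and

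$$S_2=\frac{\sigma\sqrt\Lambda}\rho>\beta,\qquad V<\Theta_1=\frac{\rho_2^2}{\rho^2-\rho_2^2}<\frac13,\qquad D=\frac{\varepsilon\sigma\alpha^2}{\Lambda^2-m^2}\Big(\frac{\sigma\sqrt\Lambda}{\rho}\Big)^{N-1}\ge3 .$$

Hence $\mathbf v_\alpha\in\mathcal K$.

To the input of each component $i$ of $\mathbf x$, add $u_iU$ if it is odd and $u_i|U|$ if it is even. For $U\ge0$ this adds a term $U\mathbf b_\alpha$ to the update, where $\mathbf b_\alpha$ is continuous in $\alpha$. The primed terms are strictly triangular, so we can choose the $u_i$ with $\mathbf b_{\alpha_0}=\mathbf v_{\alpha_0}$. Then $u_T,u_E,u_D>0$. Finally, add $u_CU$ to the input of $C$, where

$$u_C=1+u_D+\frac{2\varepsilon u_T}{a_0-1}.\tag{11}$$

This completes the recurrence. No coefficient of an input depends on $\alpha$. A *perturbed solution* is a sequence that satisfies the recurrence up to errors $O(k^p|m|^k)$ for some $p$.

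**Lemma 3.3.** *For each of the two matrix classes in Theorem 3.2, there is a problem in that class such that, for every $\alpha>0$:*

- *each MSOR sequence determines a perturbed solution, and converges if and only if that solution tends to zero;*
- *each exact solution comes from an MSOR sequence.*

**Proof.** Represent an odd variable $X$ by the coordinate $(-1)^kX(k)$, and an even variable by itself. Since $[\![s,t]\!]$ is odd in $s$, every equation takes the form

$$x_i(k+1)=(1-\alpha)x_i(k)+\alpha I_i .$$

Here $I_i$ is a fixed linear combination of coordinates, at time $k$ or $k+1$, and of terms $|\varphi(x(k))|$ with $\varphi$ affine.

For each such $\varphi=\sum_i\varphi_ix_i+\varphi_c$, introduce a new coordinate $x_\varphi$ with input $\sum_i\varphi_iI_i+\varphi_c$. Replace $|\varphi(x)|$ by $|x_\varphi|$ everywhere. The defect $x_\varphi-\varphi(x)$ is multiplied by $1-\alpha$ at each step. This gives the stated correspondence.

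No variable occurs inside an absolute value in its own input. Hence no coordinate, old or new, occurs in its own input. Order the coordinates as follows:

1. $T$, $\bar T$, and the $x_\varphi$ whose forms contain them;
2. $M_0,\bar Y_0,S_0,\Theta_0,Y_0$;
3. the other $M_i,\bar Y_i,S_i,\Theta_i,Y_i$, by increasing subscript;
4. all remaining coordinates, with $U$ last.

Primed linear terms now lie below the diagonal, and unprimed linear terms lie above it. So the iteration is (2), with $A=I-G-W$ and $B=I-G+W$. The matrices $G$ and $W$ use disjoint columns, whence $|a_{ij}|=|b_{ij}|$.

The majorant of the recurrence is block triangular. Its nonzero diagonal blocks belong to $(M_0,M_1)$, $(X,\tilde X)$, $(\bar Y_0,\bar Y_1)$ and the second part. Their spectral radii are at most $\rho_1$, $\rho_2+\sigma/2$, $\sigma/\sqrt2$ and $\sigma$. Hence there are positive weights $v_i$ whose weighted row sums are at most $\bar\sigma v_i$.

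Give $x_\varphi$ the weight $\sum_i|\varphi_i|v_i$. Then $(|G|+|W|)v\le\bar\sigma v$. Rescaling the coordinates by $v$ gives a problem of the first class.

For the second class, replace each $x_i$ by two adjacent coordinates $x_i,\check x_i$. Take $B=I$ and $A=I-H$. Row $x_i$ of $H$ has the entry $(W+G)_{ij}$ in column $x_j$ and $(W-G)_{ij}$ in column $\check x_j$. Row $\check x_i$ is its negative. The right-hand sides are $q_i$ and $-q_i$.

By (2), each sum $x_i+\check x_i$ is multiplied by $1-\alpha$ at every step. When these sums vanish, $x$ obeys the previous iteration exactly. In general it does so up to $O(|m|^k)$. The absolute row sums of $H$ are at most $2\bar\sigma$. ∎

### 3.4 Analysis of the recurrence

In this subsection $a_0\le\alpha<b$. A sequence is *negligible* if it is $O(k^pm^k)$ for some $p$. We write $f\approx g$ if $f-g$ is negligible, and $f\lesssim g$ if $(f-g)^+$ is negligible.

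A *filter* is a convolution $(\Phi f)(k)=\sum_{j=0}^k\phi_jf(k-j)$ with negligible kernel. Its symbol is $\Phi(t)=\sum_j\phi_jt^{-j}$. It is *positive* if its kernel is nonnegative and nonzero. Filters commute and preserve $\approx$, and positive filters preserve $\lesssim$. We use

$$Q_\pm(t)=\frac\alpha{t\mp m},\qquad R(t)=\frac{\sigma\alpha t}{t-m},\qquad P=Q_+Q_-,\qquad P_1=RQ_- .$$

In a perturbed solution, $X\Leftarrow I$ gives $X\approx Q_+I$ for odd $X$ and $X\approx Q_-I$ for even $X$. The filters $Q_+$ and $R$ are positive. So are $P$ and $P_1$, because $P(t)=\alpha^2/(t^2-m^2)$ and $P_1(t)=\sigma tP(t)$. Also $|Q_-f|\le Q_+|f|$, and

$$Q_+(\Lambda)=\frac1{\rho\sqrt\Lambda},\qquad R(\Lambda)=\frac{\sigma\sqrt\Lambda}\rho\ge\frac\sigma\rho,\qquad P(\Lambda)\ge\frac1{36}.\tag{12}$$

Let $t>m$. Call $f$ *$t$-regular* if it is eventually positive, $f(k+1)\lesssim tf(k)$, and every negligible sequence is $o(f)$. For such $f$ and any positive filter $\Phi$,

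$$\liminf_{k\to\infty}\frac{(\Phi f)(k)}{f(k)}\ge\Phi(t),\qquad\text{and }\Phi f\text{ is }t\text{-regular}.\tag{13}$$

The inequality follows by truncating the kernel and using $\liminf_k f(k-j)/f(k)\ge t^{-j}$. Regularity follows because $\Phi$ commutes with the time shift up to a negligible term.

**Lemma 3.4.**

1. *If (7) holds up to negligible errors and $\Sigma\gtrsim0$, then $C\approx D\approx\varepsilon\sigma P\Sigma$. Moreover $r(\ell)\approx\min(\ell^+,2D)$ for every sequence $\ell$.*
2. *Let $D$ be $t$-regular. Let $\Phi$ be a filter with $\phi_0=0$, $\phi_j>0$ for $j\ge1$, and $\Phi(t)>2$. If $Y\approx\Phi J$ and $J\gtrsim\min(Y^+,2D)$, then either $J\approx0$ or eventually $Y\ge D$.*

**Proof.** For part 1, we have $T\approx\sigma Q_+\Sigma\gtrsim0$ and $E\approx\varepsilon\sigma Q_-\Sigma$. Thus $|E|\lesssim T$ and $[\![T,E]\!]\approx E$. This gives the formulas for $C$ and $D$. The last claim follows because $r$ is Lipschitz in $(C,D)$, uniformly in $\ell$.

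For part 2, change $J$ by a negligible sequence so that $J\ge0$ and $J\ge\min(Y^+,2D)$. Choose $e(k)=k^pm^k$ with $Y\ge\Phi J-e$ for large $k$. Choose $t_1>t$ and $j_0$ with $\sum_{j\le j_0}\phi_jt_1^{-j}\ge2$. For large $K$ and $k\ge K$, put

$$g(k)=\min\big(e(K)t_1^{k-K},D(k)\big).$$

Then $g\ge e$ and $g(k+1)\le t_1g(k)$.

If $J$ is not negligible, $J(K)/e(K)$ is unbounded. We can therefore choose $K$ so that $Y\ge g$ at the times $K+1,\dots,K+j_0$. At later times, induction gives

$$Y(k)\ge\sum_{j=1}^{j_0}\phi_jg(k-j)-e(k)\ge2g(k)-e(k)\ge g(k).$$

Since $D(k)=o(t_1^k)$, eventually $g=D$. ∎

**Lemma 3.5.** *In every perturbed solution the first part tends to zero. If $\alpha\notin\mathcal F$, then $U\approx0$.*

**Proof.** The equations of $M_0,M_1$ give $M_1\approx c\mu^k$ for some $c$. The supply is driven by $M_1$, and all later inputs in (8) are bounded by multiples of $|\bar D|$. So the first part tends to zero, and it is negligible if $c=0$.

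Let $c\ne0$. Changing the signs of all odd variables preserves the recurrence, so assume $c>0$. By Lemma 3.4(1), $\bar C\approx\bar D\approx c'\mu^k$ with $c'>0$. Moreover $\bar Y_1\approx\frac\sigma2Q_+R\bar J$, and this filter has the value $\sigma^2/(2\rho_1^2)>2$ at $\mu$. Lemma 3.4(2) leaves two cases.

Suppose first that eventually $\bar Y_1\ge\bar D$. The input of $X_*$ has modulus at most $\rho_2|\bar D|/c_0$, and $Q_+(\mu)=1/(\rho_1\sqrt\mu)\le1/\rho_2$. Hence $c_0|X_*|\lesssim\bar D$, and $U\approx0$.

Suppose next that $\bar J\approx0$. Then $\bar Y_1\approx0$ and $\ell\lesssim0$ for all $\ell\in\mathcal L$. Therefore

$$\tilde X\approx X,\qquad X(k+1)\approx\lambda X(k)+\alpha\Psi(X(k)),\qquad X_O\approx0,\qquad \rho_2X_*\lesssim X_0 .$$

As $\Psi_0=0$, we have $X_0\approx c''\lambda^k$. If $c''\le0$, then $X_*\lesssim0$. If $c''>0$, apply Lemma 3.2(2) to $y(k)=X(k)/(c''\lambda^k)$ with $\theta=m/\lambda$. For $\alpha\notin\mathcal F$, Lemma 3.1 excludes an accepting quasi-run, so $X_*\approx0$. In both cases $U\approx0$. ∎

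The next lemma shows that the second part converges without pulses, although its zero state is unstable for $\alpha\ge a$.

**Lemma 3.6.** *If $U\approx0$, then every perturbed solution of the second part is $O(k\nu^k)$.*

**Proof.** Write $S=S_1$, $\Theta=\Theta_1$ and $\zeta(k)=\Theta(k)-(m^2/\nu)\Theta(k-1)$. Up to a negligible term, the input of $S_0$ is $\rho\,t(k)S(k)$ with $t(k)\in[0,1]$. We may take $t=1$ if $D-V\ge|S|$, and $t=0$ if $D-V\le-|S|$. Eliminating $S_0$ and $\Theta_0$ gives

$$S(k+1)-2mS(k)+m^2S(k-1)\approx\alpha^2\rho^2t(k)S(k),\tag{14}$$

$$\zeta(k+1)\approx\nu\zeta(k)+\alpha^2\rho_2^2S(k).\tag{15}$$

The inputs of $S_2,\dots,S_N,T,E,D,C,Y_0,\dots,Y_N$ are bounded, up to negligible terms, by multiples of $|S|$ and of the moduli of earlier members of this list. It is therefore enough to prove $S(k)=o(\nu^k)$. Suppose this is false.

*Step 1: sign changes.* Put $\hat S(k)=S(k)/m^k$ and $H(K)=\max_{j\le K}|\hat S(j)|$. By (14), the second difference of $\hat S$ is a nonnegative multiple of $\hat S$ plus $O(k^{p_0})$, for some integer $p_0\ge0$. So $|\hat S(k)|+ck^{p_0+2}$ is convex for some $c$, and

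$$H(K)\le|\hat S(K)|+O(K^{p_0+2}).\tag{16}$$

For $p\ge p_0+3$, call $K$ *$p$-quiet* if $H(K)\le K^p$. If $S(K)S(K+1)\le0$, then (14) gives $|\hat S(K-1)|\ge2|\hat S(K)|-O(K^{p_0})$. By (16), every large such $K$ is $p$-quiet.

*Step 2: the state at a quiet time.* Let $K$ be $p$-quiet. The following statements hold for $j\le K$ up to errors $O(K^{p'}m^j)$, where $p'$ and the constants do not depend on $K$.

First, $S(j)$, $D(j)$ and $Y_N(j)$ vanish. Summing (15) backwards gives $\zeta(j)=\nu^{j-K}\zeta(K)$. In particular, $\nu^{-K}\zeta(K)$ is polynomially bounded in $K$. Then $\Theta(j)$ is a fixed positive multiple of $\nu^{j-K}\zeta(K)$, and $V(j)$ is a fixed positive multiple of $\nu^{j-K}|\zeta(K)|$.

Fix $\theta\in(m,\nu)$. It follows that, for each $p$,

$$t(K)=0\quad\text{at every large $p$-quiet time with }|\zeta(K)|\ge\tfrac12\theta^K.\tag{17}$$

Suppose a sufficiently large $p$-quiet $K$ has $|\zeta(K)|\ge\theta^K$. We claim that $t(k)=0$ for all $k\ge K$. If this holds on $[K,k)$, then (14) gives $|\hat S(j)|\le j^{p+2}$ for $K\le j\le k$. By (15),

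$$\frac{|\zeta(k)|}{\nu^k}\ge\Big(\frac\theta\nu\Big)^K-O\Big(\sum_{j\ge K}j^{p+2}\Big(\frac m\nu\Big)^j\Big)\ge\frac12\Big(\frac\theta\nu\Big)^k .$$

Now (17), with $p+2$ in place of $p$, gives $t(k)=0$. The claim makes $S$ negligible, contrary to our assumption. Hence $|\zeta(K)|<\theta^K$ at every large $p$-quiet time.

*Step 3: there are only finitely many quiet times.* Suppose there are infinitely many $p$-quiet times. For some $\delta'>0$ there are arbitrarily large $j$ with $|S(j)|\ge\delta'\nu^j$. Such a $j$ lies strictly between consecutive $p$-quiet times $K<K'$.

By Step 1, $S$ has constant sign on $(K,K']$. So (15) gives

$$\Big|\frac{\zeta(K')}{\nu^{K'}}-\frac{\zeta(K)}{\nu^K}\Big|\ge\frac{\alpha^2\rho_2^2\delta'}{\nu}-o(1).$$

By Step 2 the left side tends to zero, a contradiction.

Thus $S$ has eventually one sign, which we may take to be positive. By (16), every negligible sequence is $o(S)$. By (14), the sequence $\Delta(k)=S(k+1)-\Lambda S(k)$ satisfies $\Delta(k)\lesssim(m^2/\Lambda)\Delta(k-1)$, so $\Delta\lesssim0$. Hence $S$ is $\Lambda$-regular.

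By (15), $\zeta(k)/\nu^k\to+\infty$. So $\Theta$ is eventually positive, $\Theta_0\gtrsim0$, and

$$Q_-|\Theta|\approx(\rho_2/\sigma)P_1\Theta_0\gtrsim0.\tag{18}$$

*Step 4: the contradiction.* Lemma 3.4(1) gives

$$D\approx\varepsilon\sigma PR^{N-1}S=\varepsilon\sigma P_1R^{N-2}(Q_+S).$$

By (10), (12), (13) and $\kappa\le\rho^2$, the sequence $D$ is $\Lambda$-regular, and both $D/S$ and $D/(Q_+S)$ have lower limit at least 3.

Also $S-[\![S,1]\!]=(S-1)^+$ for large $k$, and $Y_N\approx\kappa Q_+R^NJ$. The symbol of this filter at $\Lambda$ exceeds 2, so Lemma 3.4(2) applies.

Suppose that eventually $Y_N\ge D$. Then $J\gtrsim D$, and (18) gives $V\gtrsim\varepsilon\kappa PR^ND$. By (10), (12) and (13), eventually $V\ge2D$, so $t=0$. Then (14) makes $S$ negligible, a contradiction.

Suppose instead that $J\approx0$. Then

$$Y_N\approx0,\qquad \Theta\lesssim S,\qquad \beta S\lesssim S_2,\qquad S\lesssim1 .$$

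Hence $|V|\lesssim\varepsilon Q_+S$, and eventually $D-V\ge S$ and $t=1$. By (14), $S\approx c\Lambda^k$ with $c>0$. So $S_2\approx(\sigma\sqrt\Lambda/\rho)S$, which forces $\sqrt\Lambda\ge\beta\rho/\sigma>1$. This contradicts $S\lesssim1$. ∎

**Lemma 3.7.** *The following holds for all $\alpha\in[a,b)$ in a neighbourhood of $\alpha_0$ that does not depend on $\mathcal C$. Consider an exact solution of the second part driven by $U\ge0$, where $U\Leftarrow f$ and $f\ge0$. Given $c,c'>0$, let $K$ be sufficiently large. If $U$ and the second part are bounded by $cK\nu^K$ at time $K$, and $f(K)\ge c'\lambda^K$, then $S_1(k)>1$ for some $k>K$.*

**Proof.** The eigenvalue $\Lambda$ is simple and strictly dominant, and $\mathbf b_{\alpha_0}=\mathbf v_{\alpha_0}\in\mathcal K$. Hence, for $\alpha$ near $\alpha_0$ and $\mathbf b$ near $\mathbf b_\alpha$, all vectors $\Lambda^{-j}\mathcal A_\alpha^j\mathbf b$, $j\ge0$, stay close to $\mathbf v_{\alpha_0}$. In particular they lie in $\mathcal K$ and have $S_1\ge\frac12$.

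Choose an integer $l$ with $\lambda\Lambda^{l-1}>1$, and suppose that $S_1\le1$ on $(K,lK]$. On this range, $U(k)$ is at least a fixed positive multiple of $\lambda^Km^{k-K}$. Call a quantity *residual* if it is $O(K^p\nu^Km^{k-K})$ on this range, for a fixed $p$. By (6), residual quantities are uniformly $o(\lambda^Km^{k-K})$.

At time $K+1$ the whole second part is residual. At time $K+2$ the $Y_i$ are residual, and $\mathbf x=U(K+1)(\mathbf b_\alpha+o(1))$. We show by induction that $\mathbf x(k)\in\mathcal K$ and $J(k)=0$ for $K+2\le k\le lK$.

Assume this at the earlier times of that range. Then the $Y_i$ are residual up to time $k$, and

$$\mathbf x(k)=\sum_{j=K+1}^{k-1}U(j)\,\mathcal A_\alpha^{k-1-j}\big(\mathbf b_\alpha+o(1)\big)\in\mathcal K.\tag{19}$$

The contributions of the source $S_N$ to $C$ and $D$ are equal. With filters started at time $K+1$, we therefore have, up to a residual term,

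$$C-D=u_CQ_+U-u_DQ_-U+(u_E-\varepsilon u_T)PU .$$

The kernel of $P$ is at most $\alpha/m$ times that of $Q_+$. By (11), the right side is at least $Q_+U\ge\alpha U(k-1)$. Thus $C-D\ge|Y_N|$ at time $k$. All three $r$-terms in $J(k)$ vanish, and so does $(S_1-1)^+$. This completes the induction.

By (19), $S_1(lK)$ is at least a fixed positive multiple of $(\lambda\Lambda^{l-1})^K$. This exceeds 1 for large $K$, a contradiction. ∎

### 3.5 Proofs of the theorems

**Proof of Theorem 3.2.** Consider the problem given by Lemma 3.3 for a fixed $\alpha_0\in[a,b]$.

*(a) It converges for $0<\alpha<a_0$.* Here $|m|+\alpha\rho<1$. For each of the pairs $(M_0,M_1)$, $(S_0,S_1)$ and $(\Theta_0,\Theta_1)$, one step multiplies the maximum norm by at most this factor, apart from external inputs. For $S_0$ we use $|S_1+[\![S_1,D-V]\!]|\le2|S_1|$. So $M_0,M_1$ tend to zero, then the rest of the first part, then $S_0,S_1$, and then the rest of the second part.

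*(b) It converges for $\alpha\in[a_0,b)\setminus\mathcal F$.* This follows from Lemmas 3.5 and 3.6.

*(c) It fails for $\alpha\ge b$.* Here $\mu\ge1$, and there is an exact solution with $M_1(k)=\mu^k$.

*(d) It fails for $\alpha\in\mathcal F$ near $\alpha_0$.* Let $\alpha$ lie in the neighbourhoods supplied by Lemmas 3.2 and 3.7. Given any run for $\xi=1/h$, take $y$ from Lemma 3.2(1) and put

$$X=\tilde X=\lambda^ky(k),\qquad \bar Y_0=\bar Y_1=0 .$$

Let $M_0,M_1$ and their supply be the solution proportional to $\mu^k$. Then $\bar C=\bar D$. Since $y(k)=O(k)$, $\lambda<\mu$ and $\rho_2h\le1$, a large positive amplitude makes all forms in $\mathcal L$ nonpositive. This is an exact solution of (8), with

$$U\Leftarrow c_0\lambda^ky_*(k).$$

Start $U$ and the second part from zero. Their values up to any time depend only on the run up to that time.

Take the accepting run of Lemma 3.1(2), and choose its waiting times successively. If the run stayed in the current waiting cycle forever, $U$ would be negligible. By Lemma 3.6 the second part would then be $O(k\nu^k)$. So by leaving the cycle late enough we meet the hypotheses of Lemma 3.7, and $S_1$ later exceeds 1. We wait beyond that time in the next cycle, and repeat. In the resulting exact solution, $S_1>1$ infinitely often.

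Finally, cover $[a,b]$ by finitely many of the neighbourhoods in (d), and take the direct sum of the corresponding problems. MSOR acts on each block separately, so the convergence set is the intersection of those of the blocks. By (a)–(d), it equals $(0,b)\setminus\mathcal F=\mathcal C$. Neither the cover nor the orders of the blocks depend on $\mathcal C$. ∎

**Proof of Theorem 3.1.** Sufficiency follows from Theorem 3.2(1). For necessity, the interval is given by Theorem 2.1. Each iterate is continuous in $(\alpha,x^{(0)})$, so the pairs for which $x^{(k)}\not\to x^*$ form a Borel set. Its projection is $(0,\infty)\setminus\mathcal C(A,B,q)$, which is therefore analytic. ∎

**Remark 3.1.** For $\alpha\in\mathcal C\cap[a,b)$, the solution of the constructed problem attracts every initial vector but is not Lyapunov stable. Indeed, with $U=Y_i=0$ and $C=D$, an arbitrarily small positive multiple of $\mathbf v_\alpha$ grows until $S_1>1$. No contraction estimate in a norm can therefore prove convergence at these parameters. For the same reason, the theorems concern exact arithmetic only.

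## 4 Examples

**Example 4.1.** Let $0<s<1$ and

$$A=B=\begin{pmatrix}1&s\\-s&1\end{pmatrix}.$$

Then $\rho_A=s$ and (2) is linear. For $\alpha>1$ its iteration matrix has the eigenvalue $-\lambda_s$. Hence $\mathcal C(A,B,q)=(0,2/(1+s))$.

So the interval $(2/(1+\rho_A),2)$ printed in [5, Theorem 3.2(3)] is not a range of convergence in general. The derivation there supports $(1,2/(1+\rho_A))$ instead.

**Example 4.2.** Take $a=\frac32$, $b=\frac74$ and $\bar\sigma=\frac25$ in Theorem 3.2(2). Let $\mathcal H$ be any coanalytic subset of $[\frac32,\frac74)$. We obtain an LCP with unit diagonal and off-diagonal absolute row sums at most $\frac45$, whose convergence set is $(0,\frac32)\cup\mathcal H$. Its order does not depend on $\mathcal H$. Possible choices include:

- $\mathcal H=(1.6,1.7)$, so two disjoint intervals do occur;
- $\mathcal H=\{1.6\}$, an isolated convergent parameter;
- a Cantor set;
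- the rational numbers in $[\frac32,\frac74)$;
- a coanalytic set that is not Borel.

Since $B=I$, these problems also satisfy the sign condition of [3] and [5, Theorem 3.1].

## 5 Conclusion

For admissible problems with $\Omega=D_AD_B^{-1}$, the convergence sets of MSOR with supremum less than 2 are exactly the coanalytic sets of that kind that contain an interval $(0,a)$ with $a>1$. Beyond the known interval, convergence at one parameter need not give convergence at any nearby parameter, whether larger or smaller.

The classification concerns a fixed right-hand side and arbitrary real matrix entries. It leaves open the convergence sets with supremum at least 2, and the sets obtained by requiring convergence for all right-hand sides at once.
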